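# Regularized learning in Banach spaces as maximum a posteriori estimation: existence of log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Quadratic regularization in a reproducing kernel Hilbert space corresponds to Bayesian estimation with a Gaussian prior. We determine when a Banach space norm corresponds to a log-concave prior. Let $\mathcal B$ be an infinite dimensional real Banach space that is continuously embedded, with closed unit ball, in a separable Hilbert space $E$. Let $\phi\ge0$ be a nonzero convex regularizer with $\phi(0)=0$. We prove that $\phi(\|\cdot\|_{\mathcal B})$ is the Onsager–Machlup functional of a log-concave probability measure on $E$ if and only if the Kolmogorov widths in $E$ of the unit ball of $\mathcal B$ are square summable. In that case one prior serves every continuous nonnegative loss on finitely many functionals from $E^*$: its maximum a posteriori estimators are exactly the regularized minimizers. Such a prior also exists on any separable Banach space $E$ that carries a Gaussian measure whose Cameron–Martin space contains $\mathcal B$. In the opposite direction, total variation on the torus of dimension one or two is not the Onsager–Machlup functional of any probability measure on $L^2$, log-concave or not.

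**Keywords** Reproducing kernel Banach spaces · Kimeldorf–Wahba correspondence · Log-concave measures · Onsager–Machlup functionals · Kolmogorov widths · Total variation

## 1 Introduction

A function known only through finitely many samples is commonly recovered by balancing the fit to the data against a norm. Let $\mathcal B$ be a Banach space of real functions on an input space $X$. The data $\mathbf z$ consist of linear functionals $\nu_1,\dots,\nu_n$, usually evaluations at sample points, and a vector $\mathbf y$ of outputs. Set $\mathbb R_+:=[0,+\infty)$. Given a loss function $\mathcal L_{\mathbf y}:\mathbb R^n\to\mathbb R_+$, a regularizer $\phi:\mathbb R_+\to\mathbb R_+$ and $\lambda>0$, one minimizes

$$\mathcal E_{\mathbf z}(f):=\mathcal L_{\mathbf y}(\nu_1(f),\dots,\nu_n(f))+\lambda\phi(\|f\|_{\mathcal B}),\quad f\in\mathcal B. \tag{1}$$

When $\mathcal B$ is a reproducing kernel Hilbert space (RKHS) and $\phi(t)=t^2$, the theory rests on two results of Kimeldorf and Wahba. One is the representer theorem. The other identifies the minimizer with a Bayesian estimate under a Gaussian prior [11]; see [17] for a recent treatment. Zhang and Zhang [20] carried the first result, for a general loss and regularizer, to the reproducing kernel Banach spaces (RKBS) of [19]. This paper is about the second.

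Formally, (1) is maximum a posteriori (MAP) estimation for a prior with density $\exp(-\lambda\phi(\|f\|_{\mathcal B}))$. Since there is no Lebesgue measure in infinite dimensions, this needs an interpretation. The accepted one places the prior $\mu$ on a larger space $E$ and compares the masses of small closed balls $U(f,r)$ of $E$:

$$\lim_{r\to0}\frac{\mu(U(f,r))}{\mu(U(0,r))}=e^{-V(f)},\qquad V(f):=\begin{cases}\lambda\phi(\|f\|_{\mathcal B}),&f\in\mathcal B,\\+\infty,&f\in E\setminus\mathcal B.\end{cases} \tag{2}$$

One then calls $V$ the *Onsager–Machlup functional* of $\mu$.

Earlier work starts from a measure and computes its functional and its MAP estimators. Gaussian measures give Hilbert norms [6,12]. Product measures, notably the Besov priors of [13], give weighted $\ell^p$ norms with $1\le p\le2$ [1,2]. Differentiable log-concave priors were studied in [9]. These results do not tell us whether a given norm, such as an $L^p$ Sobolev norm with $p\ne2$, belongs to any prior. The difficulty is well known for total variation, whose natural discretizations fail to give a discretization invariant prior [14]. The hybrid prior of [18] avoids this at the price of an additional quadratic penalty. The related question of when Gaussian sample paths lie in an RKBS is treated in [10].

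Our main purpose is to decide which norms have a log-concave prior. For a separable Hilbert space $E$ and a convex regularizer, under the standing assumptions of Sect. 2, we prove that a log-concave $\mu$ satisfying (2) exists if and only if

$$\sum_{k\ge0}d_k^2<+\infty,\qquad d_k:=\inf_{\dim L\le k}\ \sup_{\|f\|_{\mathcal B}\le1}\operatorname{dist}_E(f,L). \tag{3}$$

Here $L$ ranges over subspaces of $E$, so the $d_k$ are the Kolmogorov widths. The prior can be chosen so that its MAP estimators are exactly the minimizers of (1), for all continuous losses and all $\nu_j\in E^*$ at once. If $\mathcal B$ is a Hilbert space, (3) says that the embedding is Hilbert–Schmidt, which is the classical condition for the Gaussian prior to live on $E$ [7,16].

Two further theorems complement this one. The first constructs priors on Banach spaces such as $C(X)$ when $\mathcal B$ lies in the Cameron–Martin space of a Gaussian measure there. The second is an obstruction that applies to all probability measures. Together with (3), it gives the exact thresholds for periodic Sobolev norms and for total variation when $E$ is an $L^2$ Sobolev space.

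Definitions and known facts are collected in Sect. 2. The priors are constructed in Sect. 3. The necessity of (3), the obstruction and the examples are in Sect. 4. We end with the limits of the results and two open questions.

## 2 Priors for a regularizer

All spaces are real. The following assumptions hold throughout.

1. $E$ is a separable Banach space with norm $|\cdot|$. The Banach space $\mathcal B$ is infinite dimensional and continuously embedded in $E$, and its closed unit ball $S$ is closed in $E$.
2. $\phi:\mathbb R_+\to\mathbb R_+$ is convex and not identically zero, and $\phi(0)=0$.

The ball $S$ is closed whenever $\mathcal B$ is reflexive, and hence for every RKBS in the sense of [20] that is embedded in $E$. The function $V$ in (2) is even, convex and lower semicontinuous on $E$, and its sublevel sets are bounded. We set $\mathcal E_{\mathbf z}:=+\infty$ outside $\mathcal B$ and write $U_r:=U(0,r)$.

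A Borel probability measure $\mu$ on $E$ is a *prior for $V$* if $\mu(U_r)>0$ for all $r>0$ and (2) holds for all $f\in E$. For $\nu_1,\dots,\nu_n\in E^*$ and a continuous loss $\mathcal L_{\mathbf y}\ge0$, put
$$\ell(f):=\mathcal L_{\mathbf y}(\nu_1(f),\dots,\nu_n(f)).$$
The *posterior* $\mu^{\mathbf z}$ is the probability measure proportional to $e^{-\ell}\mu$. We call a prior for $V$ *faithful* if for all such data and losses

$$\lim_{r\to0}\frac{\mu^{\mathbf z}(U(f,r))}{\sup_{g\in E}\mu^{\mathbf z}(U(g,r))}=\exp\big(\inf\mathcal E_{\mathbf z}-\mathcal E_{\mathbf z}(f)\big),\quad f\in E. \tag{4}$$

By definition [6], $f$ is a (strong) MAP estimator if the limit on the left equals 1. Thus, for a faithful prior, the MAP estimators are exactly the minimizers of (1). Point samples are covered when evaluations are continuous on $E$.

A Borel measure $\mu$ that is finite on bounded sets is *log-concave* if
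$$\mu(tA+(1-t)A')\ge\mu(A)^t\mu(A')^{1-t}$$
for all compact $A,A'$ and $0<t<1$. We shall use three standard facts.

**(F1)** Log-concavity is preserved by products, continuous linear images, restriction to closed convex sets, and multiplication by $e^{-G}$ with $G$ continuous and convex, as long as the result is finite on bounded sets. Lebesgue measure on a finite dimensional space is log-concave. So is the law of an almost surely convergent sum of independent log-concave random vectors. See [4].

**(F2)** If $\mu$ is log-concave, then $(f,r)\mapsto\log\mu(U(f,r))$ is concave. If $\mu$ is also symmetric, it follows that $\mu(U(f,r))\le\mu(U_r)$. By separability, $\mu(U_r)>0$ in that case unless $\mu=0$.

**(F3)** A random vector $Y$ in a Hilbert space is *strongly log-concave* if its law multiplied by $e^{|y|^2/2}$ is log-concave. By (F1), this property is preserved by translations, independent products and orthogonal projections. If $Y$ is strongly log-concave in $\mathbb R^N$ and $F$ is 1-Lipschitz, then [15, Ch. 5]
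$$\mathbb E\,e^{t(F(Y)-\mathbb EF(Y))}\le e^{t^2/2},\quad t\in\mathbb R.$$
In particular, $\operatorname{Var}F(Y)\le1$ and $\mathbb P(F(Y)\ge\mathbb EF(Y)+t)\le e^{-t^2/2}$ for $t\ge0$.

## 3 Existence theorems

The measure $e^{-V}\pi$ is of no use when the reference measure $\pi$ gives $\mathcal B$ mass zero. We proceed instead in two steps. We first build a log-concave measure whose small balls have asymptotically the same mass at all points of $\mathcal B$. We then insert $V$ gradually, through approximations that take effect on smaller and smaller balls. Both steps use suprema of convex potentials, so log-concavity is retained.

Let $Q_j$, $j\ge1$, be continuous projections of $E$ onto nonzero finite dimensional subspaces $E_j$, with $Q_iQ_j=0$ for $i\ne j$. Let $w_j:E_j\to\mathbb R_+$ be even and convex, with $w_j(0)=0$ and $e^{-w_j}$ integrable. Let $\xi_j\in E_j$ be independent with densities proportional to $e^{-w_j}$. We write
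$$w_j(z):=w_j(Q_jz),\qquad W_j:=w_1+\dots+w_j,\qquad F_j:=E_1+\dots+E_j,$$
with $W_0:=0$ and $F_0:=\{0\}$.

The law $\pi$ of $\sum_j\xi_j$ is called a *block measure* if the series converges almost surely and $\sum_j\pi(w_j<2)<+\infty$. By the Borel–Cantelli lemma,
$$M(z):=\inf\{k\ge0:\ w_j(z)\ge2\text{ for all }j>k\}$$
is then finite $\pi$-almost everywhere. For $k\ge0$ set
$$\Psi_k:=\sup_{j\ge k}(j-W_j),\qquad \pi_k:=e^{-\Psi_k}\pi.$$

**Lemma 1** *Let $\pi$ be a block measure and $k\ge0$.*

*(a) If $G_j\ge0$ are continuous and convex on $E$, then $\exp\big(-\sup_{j\ge k}(G_j+j-W_j)\big)\pi$ is log-concave.*

*(b) The measure $\pi_k$ is symmetric, log-concave and invariant under translations by $F_k$. The measure $\pi_0$ is finite and nonzero.*

*(c) If $h\in F_k$, then $\pi_0$ and $\pi_k$ coincide on $U(h,r)$ for all small $r$.*

*Proof* Fix $J\ge k$. Up to a constant, $e^{W_J}\pi$ is the image under addition of the product of Lebesgue measure on $F_J$ and the law of $\sum_{j>J}\xi_j$. It is therefore log-concave and invariant under $F_J$. The function
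$$\max_{k\le j\le J}(G_j+j+W_J-W_j)$$
is continuous and convex. Hence the measure in (a) is log-concave if the supremum is restricted to $j\le J$. The densities with respect to $\pi$ decrease in $J$ and are at most $e^{W_k}$, which is bounded on bounded sets. Letting $J\to\infty$ proves (a).

For (b), note that $\pi_k=e^{-(\Psi_k+W_k)}e^{W_k}\pi$ and that $\Psi_k+W_k$ is invariant under $F_k$. Moreover, $\Psi_0\ge0$, and $\Psi_0\le M$ is finite almost everywhere.

For (c), take $J\ge k+W_k(h)+1$. Since $W_J(h)=W_k(h)$, we have $J-W_J\ge k$ near $h$. The terms with $j<k$ are smaller than $k$, so $\Psi_0=\Psi_k$ near $h$. □

The next lemma reduces the existence of a faithful prior to a rough estimate that does not involve $V$.

**Lemma 2** *Let $\pi$ be a block measure. Suppose that there is a constant $c>0$ such that*

$$\liminf_{r\to0}\frac{\pi_0(U(f,r))}{\pi_0(U_r)}\ge c\quad\text{for all }f\in\mathcal B. \tag{5}$$

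*Then for each $\eta\in(0,1]$, $V$ has a symmetric, log-concave and faithful prior proportional to $e^{-\Psi}\pi$, where $\Psi\ge0$, and $\Psi(z)=0$ whenever $M(z)=0$ and $\eta|z|\le1$.*

*Proof* Denote the ratio in (5) by $R_r(f)$. By (F2), $R_r(Tf)^{1/T}\le R_r(f)\le1$ for $T>1$. Letting $r\to0$ and then $T\to\infty$ gives

$$\lim_{r\to0}R_r(f)=1,\quad f\in\mathcal B. \tag{6}$$

Choose integers $0=k_0<k_1<\cdots$ such that
$$\pi_0(M>k_i)\le2^{-i}\pi_0(U_{4^{-i-1}}),\quad i\ge1.$$
Set $L_0:=0$ and $L_j:=\eta i$ for $k_{i-1}<j\le k_i$. Then $L_j\to\infty$ and $0\le L_j-L_{j-1}\le\eta$. The usual Lipschitz envelopes
$$V_j(z):=\inf_{f\in E}\big(V(f)+L_j|z-f|\big)$$
are nonnegative, even, convex and $L_j$-Lipschitz. They increase pointwise to $V$, because $V$ is lower semicontinuous. Define
$$\Psi:=\sup_{j\ge0}(V_j+j-W_j),\qquad\tilde\mu:=e^{-\Psi}\pi.$$
The term $j=0$ vanishes, so $\Psi\ge0$. By Lemma 1, $\tilde\mu$ is finite, symmetric and log-concave. If $M(z)=0$ and $\eta|z|\le1$, then $V_j(z)\le j$ and $W_j(z)\ge2j$, so $\Psi(z)=0$.

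We first bound $\tilde\mu$ from below. Let $f\in\mathcal B$, $i\ge1$ and $4^{-i-1}<r\le4^{-i}$. Let $z\in U(f,r)$ satisfy $M(z)\le k:=k_i$. For $j\le k$ we have $V_j(z)\le V(f)+ir$. For $j>k$ we have
$$V_j(z)\le V(f)+ir+(j-k),\qquad j-W_j(z)\le k-W_k(z)-(j-k).$$
Thus $\Psi(z)\le V(f)+ir+\Psi_0(z)$, and consequently

$$\frac{\tilde\mu(U(f,r))}{\pi_0(U_r)}\ge e^{-V(f)-ir}\big(R_r(f)-2^{-i}\big). \tag{7}$$

For an upper bound, fix any $k$. Since the $V_j$ increase, $\Psi\ge V_k+\Psi_k$. By (F2) and Lemma 1, for all small $r$,
$$\pi_k(U(g,r))\le\pi_k(U_r)=\pi_0(U_r)\quad\text{for all }g\in E.$$
For these $r$ and every continuous $\ell\ge0$ we get

$$a_r(g):=\frac1{\pi_0(U_r)}\int_{U(g,r)}e^{-\ell}\,d\tilde\mu\le\exp\Big(-\inf_{U(g,r)}(\ell+V_k)\Big),\quad g\in E. \tag{8}$$

Combining (6), (7) and (8), and letting $k\to\infty$ after $r\to0$, we obtain

$$\lim_{r\to0}a_r(f)=e^{-\ell(f)-V(f)},\quad f\in E. \tag{9}$$

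The case $\ell=0$ shows that the normalization of $\tilde\mu$ is a prior for $V$.

Now let $\ell$ come from data as in Sect. 2, so that it is uniformly continuous on bounded sets. We have
$$\inf(\ell+V_k)=\inf_{f,g}\big(\ell(g)+V(f)+L_k|g-f|\big)\le\ell(0).$$
Only pairs with $V(f)\le\ell(0)+1$ and $L_k|g-f|\le\ell(0)+1$ matter. They lie in a bounded set, and $\ell(g)-\ell(f)\to0$ uniformly over them as $k\to\infty$. Hence $\inf(\ell+V_k)\to\inf\mathcal E_{\mathbf z}$. By (8) and (9), $\sup_ga_r(g)\to\exp(-\inf\mathcal E_{\mathbf z})$. Together with (9), this is (4). □

**Theorem 1** (Existence, $E$ a Hilbert space) *If $E$ is a Hilbert space and (3) holds, then $V$ has a symmetric, log-concave and faithful prior on $E$.*

*Proof* The widths are positive because $\mathcal B$ is infinite dimensional. By adding nearly optimal subspaces one after another, and enlarging them if necessary, we find mutually orthogonal subspaces $E_j$ with $\dim E_j=2^j$ such that
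$$\sigma_j:=\sup_{f\in S}|f-P_jf|\le2d_{2^j},\quad j\ge1.$$
Here $Q_j$ and $P_j$ are the orthogonal projections onto $E_j$ and $F_j$, and we put $\sigma_0:=d_0$. By (3), $\sum_j2^j\sigma_{j-1}^2<+\infty$. We can therefore choose $t_j>0$ with

$$\sum_jt_j^2<+\infty,\qquad 2^j\sigma_{j-1}^2/t_j^2\to0. \tag{10}$$

Set
$$w_j(x):=\frac{2^j}4\max\Big(\frac{|x|}{t_j}-1,\,0\Big),\quad x\in E_j.$$

We check that this defines a block measure. With $m:=2^j$, the variable $R:=|\xi_j|/t_j$ has density proportional to $u^{m-1}\exp(-\frac m4\max(u-1,0))$. The integral of this function over $[0,4]$ is at least $(4/e)^m/m$. Hence
$$\mathbb P(w_j(\xi_j)<2)=\mathbb P(R<1+8/m)\le e^8(e/4)^m,$$
which is summable in $j$. Integration by parts gives $\frac m4\mathbb E(R^2\mathbf 1_{R>1})=(m+1)\mathbb ER$. Thus $\mathbb ER^2\le1+8\,\mathbb ER$, and so $\mathbb ER^2\le81$. By (10), the orthogonal series $\sum_j\xi_j$ converges almost surely.

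It remains to verify (5). Put $H(u):=\pi_0(|z|^2\le u)$. By (F2), $\log\pi_0(U_r)$ is concave and nondecreasing in $r$, so $\log H$ is concave on $(0,+\infty)$. Also $H(u)\to0$ as $u\to0$. Given $r>0$, there is therefore $\delta\in(0,r^2)$ with $H(r^2-\delta)=H(r^2)/2$. Concavity yields

$$H(r^2-b)\le2^{-b/\delta}H(r^2),\quad b\ge\delta. \tag{11}$$

Let $k$ be the largest integer such that $t_j^2\ge16\cdot2^j\delta$ for all $1\le j\le k$. It is finite, and it tends to infinity as $r\to0$.

Fix $1\le j\le k$. Consider the product of Lebesgue measure on $E_j$ and the law of $\sum_{i\ne j}\xi_i$. The density of $\pi_0$ with respect to it is proportional to
$$\exp\Big(-\sup_{i\ge0}(i-W_i+w_j)\Big),$$
which is nonincreasing in $|Q_jz|$ when the other components are fixed. The map $z\mapsto z-Q_jz/2$ therefore reduces $\pi_0$-measure by a factor of at most $2^{2^j}$. It sends
$$A_j:=\{z\in U_r:\ |Q_jz|>t_j/2\}$$
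into $\{|z|^2\le r^2-3t_j^2/16\}$. By (11),
$$\pi_0(A_j)\le2^{2^j}2^{-3\cdot2^j}H(r^2)=4^{-2^j}H(r^2).$$
Since $\sum_{j\ge1}4^{-2^j}<1/4$, the symmetric set
$$A:=\{z:\ |z|^2\le r^2-\delta,\ \ |Q_jz|\le t_j/2\text{ for }1\le j\le k\}$$
satisfies $\pi_0(A)\ge H(r^2)/4$.

Let $f\in\mathcal B$ and $f':=f-P_kf$. We have $|f'|\le\sigma_k\|f\|_{\mathcal B}$ and $t_{k+1}^2<16\cdot2^{k+1}\delta$. By (10), $|f'|^2\le\delta$ for all small $r$. Set $A':=\{z\in A:\langle z,f'\rangle\ge0\}$. By symmetry, $\pi_0(A')\ge H(r^2)/8$. Every $z\in A'$ satisfies $|z-f'|^2\le|z|^2+|f'|^2\le r^2$, so
$$A'+P_kf\subseteq U(f,r).$$

We claim that this translation preserves the mass of $A'$ when $r$ is small. On $A'$ we have $W_k=0$, so $\Psi_0=\Psi_k$. By (10), there is $j_0$ such that $|Q_jf|\le\sigma_{j-1}\|f\|_{\mathcal B}\le t_j/2$ for $j>j_0$. On $A'+P_kf$ we thus have $w_j=0$ for $j_0<j\le k$, and $W_{j_0}\le C_f$ with $C_f$ independent of $r\le1$. Once $k\ge j_0+C_f$, it follows that $j-W_j\le k-W_k$ for all $j<k$. So $\Psi_0=\Psi_k$ on this set too, and the claim follows from the invariance of $\pi_k$ under $F_k$.

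We conclude that $\pi_0(U(f,r))\ge\pi_0(U_r)/8$ for all small $r$. Lemma 2 completes the proof. □

For learning from point samples, the natural choice is $E=C(X)$ with $X$ a compact metric space. The same construction applies under a different hypothesis.

**Theorem 2** (Existence, $E$ a Banach space) *Suppose that $\mathcal B$ is contained in the Cameron–Martin space $\mathcal H$ of a centered Gaussian measure $\gamma$ on $E$. Then $V$ has a symmetric, log-concave and faithful prior on $E$. It can be chosen arbitrarily close to $\gamma$ in total variation.*

*Proof* There are an orthonormal basis $(e_i)$ of $\mathcal H$ and functionals $e_i^*\in E^*$ with $e_i^*(h)=\langle h,e_i\rangle_{\mathcal H}$ for $h\in\mathcal H$. Under $\gamma$, the $e_i^*$ are independent standard normal variables, and $z=\sum_ie_i^*(z)e_i$ almost surely [3, Sect. 3.5]. For a partition of $\mathbb N$ into consecutive finite intervals $I_j$, put
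$$Q_jz:=\sum_{i\in I_j}e_i^*(z)e_i,\qquad w_j(z):=\frac12\sum_{i\in I_j}e_i^*(z)^2.$$
Fix $0<\varepsilon\le1/4$ and $r_0:=1$. Inductively, choose $I_j$ so long that
$$\gamma(w_j<2)\le\varepsilon2^{-j}\gamma(U_{r_{j-1}}),$$
and then choose $r_j\in(0,r_{j-1}/2)$ so small that $W_j\le1$ on $U_{r_j}$. Then $\pi:=\gamma$ is a block measure.

Let $r_{k+1}<r\le r_k$. On $U_r$ we have $\Psi_0\ge k-1$, so $\pi_0(U_r)\le e^{1-k}\gamma(U_r)$. On the other hand, $\Psi_0\le k+1$ outside $\{M>k+1\}$, and this set has $\gamma$-measure at most $\gamma(U_r)/4$. If $\|h\|_{\mathcal H}\le1$, the Cameron–Martin formula and Jensen's inequality give $\gamma(U(h,r))\ge e^{-1/2}\gamma(U_r)\ge\gamma(U_r)/2$. Hence
$$\pi_0(U(h,r))\ge\frac{e^{-k-1}}4\gamma(U_r)\ge\frac1{4e^2}\,\pi_0(U_r).$$

Every $f\in\mathcal H$ can be written as $(g+h)/2$, with $g$ in some $F_j$ and $\|h\|_{\mathcal H}\le1$. By Lemma 1, $\pi_0(U(g,r))=\pi_0(U_r)$ for small $r$. By (F2), (5) holds with $c=1/(2e)$, so Lemma 2 provides the prior.

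Finally, $\gamma(M>0)\le\varepsilon$, and we may take $\eta$ so small that $\gamma(\eta|z|>1)\le\varepsilon$. Then $e^{-\Psi}\le1$, with equality outside a set of $\gamma$-measure at most $2\varepsilon$. The prior therefore differs from $\gamma$ by at most $2\varepsilon$ on every Borel set. □

We remark that Theorem 1 does not follow from Theorem 2. Let $E$ be the orthogonal sum of spaces $E_j$ of dimension $2^j$, and let
$$\|f\|_{\mathcal B}^4:=\sum_j\big(2^{j/2}j^{3/4}|Q_jf|\big)^4.$$
Then $d_{2^{j+1}}=O(2^{-j/2}j^{-3/4})$, so (3) holds. Suppose that $\mathcal B$ lay in the Cameron–Martin space of some $\gamma$ on $E$. By the closed graph theorem,
$$\langle f,g\rangle^2\le C\|f\|_{\mathcal B}^2\int\langle z,g\rangle^2d\gamma(z),\quad f\in\mathcal B,\ g\in E.$$
Choose unit vectors $u_j\in E_j$ with $2^j\int\langle z,u_j\rangle^2d\gamma\le\int|Q_jz|^2d\gamma$. For a suitable choice of their signs, $g:=\sum_{j\le J}2^{j/2}u_j$ satisfies $\int\langle z,g\rangle^2d\gamma\le\int|z|^2d\gamma$. Taking $f:=\sum_{j\le J}2^{-j/2}j^{-1}u_j$ then bounds $(\sum_{j\le J}1/j)^{3/2}$ independently of $J$, which is false.

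## 4 Characterization by widths

In this section $E$ is a Hilbert space. We say that a probability measure $\mu$ on $E$ has *comparable balls on $\mathcal B$* if $\mu(U_r)>0$ for all $r>0$ and, for each $f\in\mathcal B$, the ratio $\mu(U(f,r))/\mu(U_r)$ stays bounded and bounded away from zero as $r\to0$. Every prior for $V$ has this property.

We shall multiply $\mu$ by Gaussian factors and follow the covariance, as is done in stochastic localization [8], although here the center stays fixed. For $\beta>0$ set
$$Z_\beta(f):=\int e^{-\beta|z-f|^2/2}\,d\mu(z),\qquad Z_\beta:=Z_\beta(0).$$
Let $\zeta_\beta$ have the law $Z_\beta^{-1}e^{-\beta|z|^2/2}\mu(dz)$, and put $v(\beta):=\mathbb E|\zeta_\beta|^2$. Since $\log Z_\beta$ is convex in $\beta$ with derivative $-v(\beta)/2$, the function $v$ is nonincreasing.

**Lemma 3** *Let $\mu$ have comparable balls on $\mathcal B$. After replacing $\mu$ by a translate, we have $v(\beta)\to0$ as $\beta\to\infty$, and there are $a,\rho>0$ such that*

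$$\Big|\log\mathbb E\,e^{\langle\sqrt\beta\,\zeta_\beta,\theta\rangle}-\frac{|\theta|^2}2\Big|\le a\quad\text{for all }\beta>0\text{ and }\theta\in\rho\sqrt\beta\,S. \tag{12}$$

*Proof* For $f\in\mathcal B$, the ratio $\mu(U(f,r))/\mu(U_r)$ lies between two positive constants for all $r>0$. The identity
$$Z_\beta(f)=\int_0^\infty\beta re^{-\beta r^2/2}\mu(U(f,r))\,dr$$
shows that the same is true of $Z_\beta(f)/Z_\beta$ for all $\beta>0$. Thus the closed sets
$$\{f\in\mathcal B:\ |\log(Z_\beta(f)/Z_\beta)|\le k\text{ for all }\beta>0\},\quad k\in\mathbb N,$$
cover $\mathcal B$. By Baire's theorem, one of them contains a ball $f_0+\rho S$. Translate $\mu$ so that $f_0$ moves to the origin. Then $|\log(Z_\beta(f)/Z_\beta)|\le a:=2k$ for $f\in\rho S$. Expanding $|z-f|^2$ gives (12) with $\theta=\sqrt\beta f$.

The translated measure still gives positive mass to every $U_r$. Hence
$$v(\beta)\le4r^2+\frac{\sup_{u\ge2r}u^2e^{-\beta u^2/2}}{e^{-\beta r^2/2}\mu(U_r)},$$
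and the last term tends to zero as $\beta\to\infty$. As $r$ is arbitrary, $v(\beta)\to0$. □

The next lemma is a stability statement for (F3), in the spirit of [5]. What matters for us is that its bound does not grow with $|\theta|$.

**Lemma 4** *Let $Y$ be strongly log-concave in $\mathbb R^2$ with covariance matrix $\Sigma$, and let $a\ge0$. If*
$$\log\mathbb Ee^{\langle Y,\theta\rangle}+\log\mathbb Ee^{-\langle Y,\theta\rangle}\ge|\theta|^2-2a,$$
*then $|\theta-\Sigma\theta|\le C_0(1+a)$, where $C_0$ is an absolute constant.*

*Proof* The hypothesis is invariant under translation of $Y$, so we assume $\mathbb EY=0$. By (F3), each of the two logarithms is at most $|\theta|^2/2$. Hence each is at least $|\theta|^2/2-2a$.

Let $G$ be an independent standard Gaussian vector in $\mathbb R^2$. Set $T:=(Y+G)/\sqrt2$ and $\theta':=\sqrt2\,\theta$. Then $T$ is centered and strongly log-concave. Its density is smooth and positive, and we write it as $(2\pi)^{-1}e^{-|y|^2/2-w(y)}$ with $w$ convex. This density is also proportional to
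$$e^{-|y|^2}\,\mathbb E\exp\big(\sqrt2\langle y,Y\rangle-|Y|^2/2\big),$$
where the second factor is log-convex. Therefore $0\le\nabla^2w\le I$. The covariance of $T$ is $(\Sigma+I)/2$, so integration by parts gives

$$\mathbb E\nabla w(T)=0,\qquad\mathbb E\big(\langle\nabla w(T),\theta'\rangle T\big)=\frac{\theta-\Sigma\theta}{\sqrt2}. \tag{13}$$

The first identity implies $|\nabla w(0)|\le\mathbb E|T|\le\sqrt2$, whence $|\nabla w(y)|\le\sqrt2+|y|$. Jensen's inequality gives $1=\mathbb Ee^{-w(G)}\ge e^{-w(0)-1}$, so $w(0)\ge-1$. Using $\nabla^2w\le I$ again,
$$\langle\nabla w(y),y\rangle-w(y)\le-w(0)+|y|^2/2\le1+|y|^2/2.$$

Next, bounding $w$ below by its tangent plane at an arbitrary point $y$, we get
$$e^{-2a}\le\mathbb Ee^{\pm\langle T,\theta'\rangle-|\theta'|^2/2}=\mathbb Ee^{-w(G\pm\theta')}\le\exp\Big(-w(y)+\langle\nabla w(y),y\mp\theta'\rangle+\frac{|\nabla w(y)|^2}2\Big).$$
Combining these estimates yields
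$$|\langle\nabla w(y),\theta'\rangle|\le2a+3+\tfrac32|y|^2,\quad y\in\mathbb R^2.$$
By (F3), $\mathbb E|T|^3$ is bounded by an absolute constant. The result now follows from (13). □

**Theorem 3** (Characterization) *Let $E$ be a Hilbert space. The following are equivalent.*

*(i) The widths satisfy (3).*

*(ii) $V$ has a symmetric, log-concave and faithful prior on $E$.*

*(iii) $V$ has a log-concave prior on $E$.*

*(iv) Some log-concave probability measure on $E$ has comparable balls on $\mathcal B$.*

*Proof* Theorem 1 shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv). Assume (iv), and translate the measure as in Lemma 3.

The vector $\sqrt\beta\,\zeta_\beta$ is strongly log-concave, and its covariance operator $\Sigma_\beta$ has finite trace. Let $\Pi$ be the spectral projection of $\Sigma_\beta$ for the eigenvalues larger than $1/2$, and let $N=N(\beta)$ be its rank. Given $\theta\in\rho\sqrt\beta S$, project $\sqrt\beta\,\zeta_\beta$ onto a plane containing $\theta$ and $\Sigma_\beta\theta$. By (12) and Lemma 4,
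$$|\theta-\Pi\theta|\le2|\theta-\Sigma_\beta\theta|\le2C_0(1+a).$$
With $b:=2C_0(1+a)/\rho$, this means that

$$d_{N(\beta)}\le b/\sqrt\beta,\quad\beta>0. \tag{14}$$

We now bound $N$ by showing that a large $N$ makes the laws of $\zeta_\beta$ and $\zeta_{9\beta}$ nearly singular. Suppose that $N\ge100$, and set
$$F(z):=\sqrt\beta\,|\Pi z-\mathbb E\Pi\zeta_{9\beta}|,\qquad A:=\{F\le\sqrt N/2\}.$$
We have $\mathbb EF(\zeta_\beta)^2\ge\operatorname{tr}(\Pi\Sigma_\beta)\ge N/2$. By (F3),
$$\mathbb EF(\zeta_\beta)\ge\sqrt{N/2}-1\ge\tfrac35\sqrt N,\qquad\text{so}\qquad\mathbb P(\zeta_\beta\in A)\le e^{-N/200}.$$
Likewise, $3F(\zeta_{9\beta})$ is the distance of a strongly log-concave vector in $\mathbb R^N$ from its mean. By (F3), its expectation is at most $\sqrt N$, and $\mathbb P(\zeta_{9\beta}\notin A)\le e^{-N/8}$. The Cauchy–Schwarz inequality, applied on $A$ and on its complement, gives
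$$\frac{Z_{5\beta}}{\sqrt{Z_\beta Z_{9\beta}}}\le\mathbb P(\zeta_\beta\in A)^{1/2}+\mathbb P(\zeta_{9\beta}\notin A)^{1/2}\le2e^{-N/400}.$$
On the other hand, since $v$ is nonincreasing,
$$\log\frac{Z_\beta Z_{9\beta}}{Z_{5\beta}^2}=\frac12\int_\beta^{5\beta}v-\frac12\int_{5\beta}^{9\beta}v\le2\beta\big(v(\beta)-v(9\beta)\big).$$
The last two displays imply
$$N(\beta)\le300+400\beta\big(v(\beta)-v(9\beta)\big),$$
and this also holds when $N<100$. Dividing by $\beta$ and summing over $\beta=9^j$, $j\ge0$, we obtain $\sum_j9^{-j}N(9^j)<+\infty$, because the terms in $v$ telescope.

By (14), at most $N(9^j)$ of the widths exceed $3^{-j}b$. Therefore
$$\sum_{k\ge0}d_k^2\le d_0^2N(1)+\sum_{j\ge1}9^{1-j}b^2N(9^j)<+\infty,$$
which is (i). □

In particular, the existence of a log-concave prior depends only on the embedding of $\mathcal B$ in $E$. It does not depend on $\phi$, on $\lambda$, or on the choice among equivalent norms satisfying our assumptions. Without log-concavity, Lemma 3 still gives an obstruction.

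**Theorem 4** (Obstruction to arbitrary priors) *Let $E$ be a Hilbert space. Suppose that there are $C>0$, positive numbers $s_i\to0$, and random vectors $f_i$ with values in $S$ such that*

$$|f_i|=s_i,\qquad\mathbb E\langle f_i,z\rangle^2\le Cs_i^4|z|^2\quad\text{for all }z\in E. \tag{15}$$

*Then no probability measure on $E$ has comparable balls on $\mathcal B$. In particular, $V$ has no prior on $E$.*

*Proof* Suppose that such a measure exists, and translate it as in Lemma 3. Fix $t>0$ with $e^{t^2/2-a}=2$, and define $\beta_i$ by $\rho\sqrt{\beta_i}\,s_i=2t$. For $f\in S$ with $|f|=s_i$, put $\xi:=\langle\sqrt{\beta_i}\,\zeta_{\beta_i},f\rangle/s_i$. By (12),
$$\mathbb E\cosh(t\xi)\ge2,\qquad\mathbb E\cosh(2t\xi)\le e^{2t^2+a}.$$
Since $\cosh x-1\le|x\sinh x|$ and $\sinh^2x\le\cosh2x$, the Cauchy–Schwarz inequality gives $\mathbb E\xi^2\ge t^{-2}e^{-2t^2-a}$. We average over $f=f_i$, taken independent of $\zeta_{\beta_i}$. By (15),
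$$t^{-2}e^{-2t^2-a}\le C\beta_is_i^2\,v(\beta_i)=\frac{4Ct^2}{\rho^2}\,v(\beta_i).$$
As $\beta_i\to\infty$, the right side tends to zero, a contradiction. □

Condition (15) holds if, for some $c>0$ and infinitely many $N$, the ball $S$ contains $N$ orthogonal vectors of $E$-norm at least $c/\sqrt N$. Indeed, scale them to norm $c/\sqrt N$ and choose one uniformly at random.

We close this section with examples on the torus $\mathbb T^D:=\mathbb R^D/\mathbb Z^D$. Write $\langle k\rangle:=(1+|k|^2)^{1/2}$. For $1<p<\infty$, let $H_p^s$ be the Sobolev space normed by the $L^p$ norm of $\sum_k\langle k\rangle^s\hat f(k)e^{2\pi ik\cdot x}$, and set $H^s:=H^s_2$. The space $H^s_p$ is an RKBS in the sense of [20] when $s>D/p$.

We recall two standard facts. The widths of the unit ball of $H^\alpha$ in $H^t$ are of order $k^{-(\alpha-t)/D}$ for $\alpha>t$, so they are square summable when $\alpha-t>D/2$. For $\alpha>D/2$, the space $H^\alpha$ is the Cameron–Martin space of a Gaussian measure on $C(\mathbb T^D)$.

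**Corollary 5** (Sobolev norms) *Let $\mathcal B=H_p^s$ with $1<p<\infty$, and put $p_0:=\min(p,2)$. Let $t$ be such that $\mathcal B\subseteq H^t$. If $s-t>D/p_0$, then $V$ has a log-concave faithful prior on $H^t$. Otherwise it has no prior on $H^t$. If $s>D/p_0$, it has a log-concave faithful prior on $C(\mathbb T^D)$.*

*Proof* By the Sobolev embedding theorem, $\mathcal B\subseteq H^\alpha$ with $\alpha=s-D/p_0+D/2$. Theorems 1 and 2 give the two existence statements.

Let $s-t\le D/p_0$ and $E=H^t$. If $p\ge2$, consider the functions $\cos(2\pi k\cdot x)$ with $R\le|k|\le2R$, one for each pair $\pm k$, normalized in $\mathcal B$. They are orthogonal in $E$, their number is of order $R^D$, and their $E$-norms are of order $R^{t-s}\ge R^{-D/2}$. So Theorem 4 applies.

If $p<2$, take a nonzero, real, even, smooth function $\chi$ supported in $\{1\le|u|\le2\}$, and set
$$\psi_R(x):=\sum_k\chi(k/R)e^{2\pi ik\cdot x}.$$
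Poisson summation gives $\|\psi_R\|_{H_p^s}=O(R^{s+D-D/p})$. Hence, for a small constant $c>0$, all translates of $g_R:=cR^{-t-D}\psi_R$ lie in $S$. Their common $E$-norm is of order $R^{-D/2}$. By Parseval's identity, a uniformly random translate $f$ satisfies
$$\mathbb E\langle f,z\rangle^2\le\max_k\big(\langle k\rangle^{2t}|\hat g_R(k)|^2\big)\,|z|^2=O(R^{-2D})\,|z|^2.$$
This is (15), and Theorem 4 applies again. □

Thus, for $1<p\le2$, learning from point samples in $H^s_p$ is MAP estimation under a log-concave prior on continuous functions throughout the range $s>D/p$.

**Corollary 6** (Total variation) *Let $\mathcal B$ be the space of mean zero functions of bounded variation on $\mathbb T^D$, normed by the total variation. Let $t$ be such that $\mathcal B\subseteq H^t$. If $t<1-D$, then $V$ has a log-concave faithful prior on $H^t$. Otherwise it has no prior on $H^t$. In particular, for $D=1,2$ it has no prior on $L^2$.*

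*Proof* The ball $S$ is closed in $H^t$ because total variation is lower semicontinuous under convergence of distributions. On $S$ we have $|\hat f(k)|=O(1/\langle k\rangle)$, so $\mathcal B\subseteq H^\alpha$ for all $\alpha<1-D/2$. If $t<1-D$, we may take $\alpha>t+D/2$ and use Theorem 1. If $t\ge1-D$, the last argument in the proof of Corollary 5 applies, since $\|\nabla\psi_R\|_{L^1}=O(R)$. □

Finally, we take the first example of an RKBS in [20], with a discrete spectral measure of weights $\langle k\rangle^{-\kappa}$, $\kappa>D$. Up to a constant factor, its real elements are normed by
$$\|f\|_{\mathcal B}=\Big(\sum_{k\in\mathbb Z^D}\big|\langle k\rangle^{\kappa/q}\hat f(k)\big|^p\Big)^{1/p},\qquad\frac1p+\frac1q=1.$$

**Corollary 7** (Fourier feature spaces) *Let $1<p\le2$ and $\kappa>D$. For this space, $V$ has a log-concave faithful prior on $L^2(\mathbb T^D)$, and one on $C(\mathbb T^D)$, if $\kappa>qD/2$. If $\kappa\le qD/2$, it has no prior on $L^2(\mathbb T^D)$.*

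*Proof* We have $\mathcal B\subseteq H^{\kappa/q}$, which gives existence by Theorems 1 and 2. The cosines used in Corollary 5, normalized in $\mathcal B$, have $L^2$ norms of order $R^{-\kappa/q}$. If $\kappa\le qD/2$, Theorem 4 applies. □

Up to a constant, these spaces have the same continuous semi-inner-product kernel for all $p$ [20]. That kernel therefore does not determine whether a prior exists.

## 5 Conclusion

We have shown that a convex norm penalty has a log-concave prior on a Hilbert space $E$ exactly when the Kolmogorov widths of its unit ball are square summable. The regularized minimizers are then the MAP estimators of a single prior, for every continuous loss and all sampling functionals in $E^*$. When $\mathcal B$ is an RKBS and $\phi$ is strictly increasing, these MAP estimators are described by the representer theorems of [20].

The correspondence concerns posterior modes, and we make no claim that the minimizer is a posterior mean. The priors are far from unique. By Theorem 2, log-concave priors that are arbitrarily close in total variation can have entirely different Onsager–Machlup functionals, so a regularizer says little about typical draws from its prior. Our nonexistence results concern the relation (2) for the balls of the stated space $E$. They do not exclude weaker forms of agreement between MAP estimators and minimizers.

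Two questions remain open. One is to find a necessary and sufficient condition when $E$ is not a Hilbert space, especially for $E=C(X)$. The other is to find one for priors that need not be log-concave, where Theorems 1 and 4 match in the examples above but leave a gap in general.
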